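# Parametrization-Free Natural Policy Gradient via Trajectory Reuse: Sample Complexity under Bounded Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trajectories are needed to make the natural policy gradient small. Its Fisher norm does not depend on the parametrization. Existing guarantees for general policy classes do, through bounds on the score, the smoothness or the Fisher information matrix. We show that these bounds can all be dropped when rewards are bounded and every state occupancy is at most $C$ times a known initial distribution. For any compact policy class whose tangent directions span at most $d$ dimensions, our algorithm finds an $\epsilon$-stationary policy in the Fisher metric from $\widetilde O(d\,C^{5/2}(1-\gamma)^{-6}\epsilon^{-4})$ trajectories. The guarantee concerns trajectories and not running time. For $d\gtrsim\log(1/\epsilon)$, we also prove two lower bounds on classes with tree-shaped parameter sets. Every algorithm needs $\Omega(d\epsilon^{-4})$ trajectories, and every on-policy first-order algorithm needs $\Omega(d\epsilon^{-5})$. In this setting, trajectory reuse attains the optimal dependence on $d$ and $\epsilon$ up to logarithms, and on-policy first-order methods cannot.

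## 1 Introduction

The natural gradient [2, 3] measures a policy update by the change in the policy itself, so the choice of coordinates should not matter. Finite-sample theory for general policy classes has not kept this property. Analyses of natural policy gradient (NPG) assume smooth log-policies and bounded scores or updates [4], and often a lower bound on the Fisher information matrix [5, 6]. These constants enter the bounds polynomially. They are hard to control for neural policies, and a change of coordinates can make them arbitrarily bad without changing any policy.

Recent work lowers sample complexity by reusing data. Lin, Wang and Zhou [1] introduced NPG with importance-weighted historical trajectories (RNPG). They showed that the resulting dependence across iterations is asymptotically harmless. For a Euclidean gradient norm of $\epsilon$, variance reduction needs $\widetilde O(\epsilon^{-3})$ trajectories [7, 8], and full reuse needs $\widetilde O(\epsilon^{-2})$ when all importance weights have bounded variance [9]. These results also assume a regular parametrization. Surrogate methods in function space [10, 11] allow any parametrization, but they require the full functional update to be available or well approximated. This leaves a basic question: can the natural gradient be made small at a cost that depends on the policy class only through its dimension, and does reuse change that cost?

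**Contributions.** We assume bounded rewards and a known initial distribution that dominates all state occupancies.

(i) We give an algorithm, nested RNPG, that needs $\widetilde O(d\epsilon^{-4})$ trajectories for every compact policy class of tangent dimension $d$, for a fixed discount factor and mismatch constant. No Lipschitz constant, curvature, Fisher eigenvalue, weight variance or covering number of the class appears, even inside a logarithm. We do not bound the running time.

(ii) For $d\gtrsim\log(1/\epsilon)$, we show that this rate is optimal up to logarithms.

(iii) In the same range, we show that on-policy first-order algorithms need $\Omega(d\epsilon^{-5})$ trajectories. Both lower bounds use tree-shaped parameter sets.

Several tools come from earlier work. Correcting a model whenever it fails a test is the idea behind private multiplicative weights [12, 13]. Privacy was introduced as a means of safe data reuse in [14, 15]. Our batch estimator combines this with private median-of-means methods [16, 17]. Estimating differences at dyadic scales under privacy comes from robust streaming [18]. The lower bounds hide a chain of directions, in the spirit of [19]. For convex problems, Foster et al. [20] showed that the sample complexity of stationarity depends only logarithmically on smoothness.

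## 2 Methodology

Consider a discounted MDP with initial distribution $\rho_0$, discount factor $\gamma\in[0,1)$ and effective horizon $H=1/(1-\gamma)$. Transitions and rewards are unknown. The return $\eta(\pi)$ and the action values $Q^\pi$ are normalized by the factor $1-\gamma$. The normalized discounted state distribution is $d^\pi$.

**Assumption 1 (Environment).** Rewards lie in $[0,1]$. The distribution $\rho_0$ is known. For a known $C\ge1$, we have $d^\pi\le C\rho_0$ for every policy $\pi$, stationary or not.

Write $p^\pi$ for the density of $d^\pi$ with respect to $\rho_0$, so that $1/H\le p^\pi\le C$. Policies in our class have densities with respect to a measure $\mu$ on actions. We identify such a policy with $\psi=\sqrt\pi$, a unit vector in $\mathbb H=L^2(\rho_0\otimes\mu)$. Unmarked norms and inner products are those of $\mathbb H$, and $P_V$ is the orthogonal projection onto $V$.

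**Assumption 2 (Policy class).** The parameter set $\Theta$ is a compact metric space, and the known map $\theta\mapsto\psi_\theta\in\mathbb H$ is continuous. Each $\theta$ has a known set $\mathcal U(\theta)$ of admissible directions. Each direction is the right derivative of $t\mapsto\psi_{\theta(t)}$ at $0$, for some path with $\theta(0)=\theta$. The span of $\mathcal U(\theta)$ has dimension at most $d$.

The main example is a compact convex $\Theta\subset\mathbb R^d$ with any differentiable map $\theta\mapsto\psi_\theta\in\mathbb H$. There we take $\mathcal U(\theta)=\{D\psi_\theta(\theta'-\theta):\theta'\in\Theta\}$.

### 2.1 Stationarity in the Fisher Metric

Define

$$
y^\pi=2H\,p^\pi Q^\pi\psi\in\mathbb H,\qquad \sigma=2H\sqrt C,\qquad L=8H^2C^{3/2}. \tag{1}
$$

Lemma 1 below shows that the derivative of $\eta$ in a direction $u$ is $\langle y^\pi,u\rangle$. The Fisher length of $u$ and the natural gradient norm are

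$$
|u|_\theta=2\big\|\sqrt{p^{\pi_\theta}}\,u\big\|,\qquad
N(\theta)=\sup_{0\ne u\in\mathcal U(\theta)}\frac{\langle y^{\pi_\theta},u\rangle_+}{|u|_\theta}. \tag{2}
$$

In the main example, $u=D\psi_\theta v$ has $|u|_\theta^2=v^\top F(\theta)v$, where $F$ is the Fisher information matrix. At an interior point,

$$N(\theta)^2=\nabla\eta(\theta)^\top F(\theta)^\dagger\nabla\eta(\theta).$$

At a boundary point, $N$ accounts only for feasible directions. Our goal is to find $\theta$ with $N(\theta)\le\epsilon$.

### 2.2 Nested RNPG: Reusing Trajectories at Several Time Scales

The function $y^\pi$ is too rich to estimate. We keep a model $z$ of it, optimize the model, and test it only in the directions that matter at the resulting candidate. Historical batches supply the tests.

**Square-root weights.** Draw independent times $T_1,T_2$ with $\mathbb P(T_i=t)=(1-\gamma)\gamma^t$. Run $\pi$, and record the pair $(s,a)$ at time $T_1$ and the reward $Y$ at time $T_1+T_2$. This is one trajectory, of expected length at most $2H$. For $u\in\mathbb H$, set

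$$
X(u)=2HY\frac{u(s,a)}{\psi(s,a)}.\qquad\text{Then}\quad \mathbb E X(u)=\langle y^\pi,u\rangle,\quad \mathbb E X(u)^2\le\sigma^2\|u\|^2. \tag{3}
$$

Both properties follow from $\mathbb E[Y\mid s,a]=Q^\pi(s,a)$ and $p^\pi\le C$. For $u=D\psi_\theta v$, the estimator is $HY\sqrt{\pi_\theta/\pi}\;v^\top\nabla\log\pi_\theta$. It uses the square root of a one-step likelihood ratio, so its second moment is controlled however far $\pi_\theta$ is from $\pi$.

**Reusable batches.** Given a capacity $k$, an accuracy $\lambda\le\sigma$ and a failure probability $\beta'$, set

$$
r=\lceil\log_2(8/\beta')\rceil,\qquad \alpha=\big(48(k+1)r\big)^{-1/2},\qquad b=\lceil6400\sigma^2/\lambda^2\rceil,
$$

$$
m=\Big\lceil\frac{16}{\alpha}\Big((d+1)\ln\frac{17\sigma}{\lambda}+\ln k+r\Big)\Big\rceil. \tag{4}
$$

A batch consists of $m$ blocks of $b$ independent trajectories under one policy. Let $\bar X_i(u)$ be the average of (3) over block $i$.

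A query is a subspace $V\subset\mathbb H$ of dimension at most $d+1$. Take a $1/2$-net $\mathcal E_V$ of its unit sphere, of size at most $5^{d+1}$. Take a $\lambda/8$-net $\mathcal G_V$ of its ball of radius $\sigma$, of size at most $(17\sigma/\lambda)^{d+1}$. The batch answers with a random $g\in\mathcal G_V$, drawn with probability proportional to $\exp(-\alpha c(g)/2)$, where

$$
c(g)=\max_{u\in\mathcal E_V}\#\big\{i:\ |\bar X_i(u)-\langle g,u\rangle|>\lambda/4\big\}. \tag{5}
$$

The batch is accessed in no other way.

**The algorithm.** Given $\epsilon$ and a failure probability $\beta$, set

$$
\tau=\frac{\epsilon}{6\sqrt H},\quad \ell=\Big\lceil\log_2\frac\sigma\tau\Big\rceil,\quad \lambda=\frac{\tau}{6(\ell+1)},\quad \Lambda=\frac{L}{2\tau^2},\quad \beta'=\frac{\beta}{\ell+1+2\Lambda}.
$$

Each level $j=0,\dots,\ell$ holds a vector $z_j\in\mathbb H$ and a batch of capacity $k_j=240(\ell+1)^24^j$. Initially $\theta=\theta_0$, all $z_j=0$, and all batches are drawn under $\pi_{\theta_0}$. A distance counter $o$ starts at $0$. Repeat the following steps.

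1. **Propose.** With $z=\sum_jz_j$, choose
$$\theta^+\in\arg\max_{\theta'\in\Theta}\ \langle z,\psi_{\theta'}\rangle-2L\|\psi_{\theta'}-\psi_\theta\|^2. \tag{6}$$
Set $\Delta=\psi_{\theta^+}-\psi_\theta$ and $V=\operatorname{span}(\mathcal U(\theta^+)\cup\{\Delta\})$.
2. **Test and correct.** Set $g_{\ell+1}=0$. For $j=\ell,\ell-1,\dots,0$, query batch $j$ at $V$ to obtain $g_j$, and form $e_j=g_j-g_{j+1}-P_Vz_j$. As soon as $\|e_j\|>5\lambda$, replace $z_j$ by $z_j+e_j$ and return to Step 1.
3. **Stop.** If $\|\Delta\|<2\tau/L$, output $\theta^+$.
4. **Move.** Otherwise set $\theta=\theta^+$ and add $L\|\Delta\|/(2\tau)$ to $o$. For every $j$ at which $\lfloor o/2^j\rfloor$ changes, draw a new batch under $\pi_\theta$ and reset $z_j=0$.

The algorithm aborts as soon as $o>\Lambda$ or a batch would exceed its capacity. Maximizers and nets are assumed to be chosen measurably.

**Practical note on computation.** Step 1 needs integrals against $\rho_0\otimes\mu$, but no trajectories and no occupancy ratios. The proof uses only that $\theta^+$ is first-order stationary for (6) and no worse than $\theta$ in that objective. The cost of finding such a point can depend on the parametrization. Drawing an answer by enumerating $\mathcal G_V$ takes time exponential in $d$.

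## 3 Theoretical Results

We state one upper bound and two lower bounds. The proofs are in Section 4.

**Theorem 1 (Parametrization-Free Sample Complexity).** *Let Assumptions 1 and 2 hold, and let $\epsilon,\beta\in(0,1)$. Nested RNPG uses at most*

$$\widetilde O\!\left(\frac{d\,C^{5/2}}{(1-\gamma)^6\,\epsilon^4}\right)$$

*trajectories. With probability at least $1-\beta$, it outputs $\widehat\theta$ with $N(\widehat\theta)\le\epsilon$ and $\eta(\widehat\theta)\ge\eta(\theta_0)-\epsilon^2$. The notation hides a universal constant and a fixed power of $\log(2CH/(\epsilon\beta))$.*

**Discussion.** The policy class enters only through $d$. Batch $j$ answers about $4^j$ adaptively chosen queries, using only about $2^j$ times the data that one query needs. It is replaced about $2^j$ times less often than batch $0$, so all levels cost about the same.

Suppose instead that the law of a trajectory under each policy is known and only its return is unknown. Treating the whole trajectory as one action gives $\gamma=0$ and $C=1$. Theorem 1 then applies to the trajectory Fisher metric with no mismatch condition.

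Stationarity implies near-optimality under conditions of the kind used in [4]. At an interior point of the main example, let $w$ be the on-policy least-squares coefficient of the advantage on the score, so that $N=H\sqrt{w^\top Fw}$. Suppose that, under the optimal state-action occupancy, the residual has mean square at most $\epsilon_{\rm bias}$ and the score has second-moment matrix at most $\kappa F$. The performance difference identity and Cauchy–Schwarz then give

$$\eta^\star-\eta(\theta)\le H\sqrt{\epsilon_{\rm bias}}+\sqrt\kappa\,N(\theta).$$

**Theorem 2 (Lower Bound for All Algorithms).** *There is a universal constant $c_0$ such that the following holds for $\epsilon\le1/c_0$ and $d\ge c_0\log(1/\epsilon)$. There are a policy class satisfying Assumption 2, whose parameter set is a finite tree, and a family of MDPs satisfying Assumption 1 with $\gamma=0$ and $C=1$. Any algorithm using at most $d\epsilon^{-4}/c_0$ trajectories fails, on some member of the family, to output $\theta$ with $N(\theta)\le\epsilon$ with probability at least $1/2$.*

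**Discussion.** The algorithm may know the family, play actions outside the policy class, and reuse data without limit. Thus Theorem 1 is optimal in $d$ and $\epsilon$, up to logarithms, over the classes of Assumption 2 in this range. The faster exponents in [7–9] rely on additional regularity.

For one-step problems, call an algorithm *on-policy first-order* if it interacts as follows. Before each trajectory it selects some $\theta\in\Theta$. It then observes the state, the reward, the probability $\pi_\theta(a\mid s)$, and the scores $2u(s,a)/\psi_\theta(s,a)$ for $u\in\mathcal U(\theta)$. It does not otherwise see the action, so it cannot evaluate the trajectory under another policy. Its memory and computation are unlimited.

**Theorem 3 (Lower Bound without Reuse).** *For on-policy first-order algorithms, Theorem 2 holds with $d\epsilon^{-5}/c_0$ in place of $d\epsilon^{-4}/c_0$, for a different tree-shaped class and family.*

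**Discussion.** This covers REINFORCE and NPG with a sampled Fisher matrix, with any damping, momentum, batch sizes and step sizes. On these instances, nested RNPG uses fewer trajectories than all of them by a factor $\widetilde\Omega(1/\epsilon)$.

## 4 Proofs

### 4.1 Smoothness in Square-Root Coordinates

**Lemma 1.** *Let $\pi,\pi'$ be stationary policies with square roots $\psi,\psi'$, and let $\delta=\|\psi'-\psi\|$. Then*

$$\|y^\pi\|\le\sigma,\qquad \|y^{\pi'}-y^\pi\|\le L\delta,\qquad |\eta(\pi')-\eta(\pi)-\langle y^\pi,\psi'-\psi\rangle|\le L\delta^2.$$

*Proof.* Write $p,Q$ and $p',Q'$ for the quantities of $\pi$ and $\pi'$. The first claim follows from $0\le Q\le1$ and $\int p^2d\rho_0\le C$.

For a bounded function $f$ of the state, let $Q_f^\pi$ be the normalized action value with reward $f$. Jensen's inequality gives $(Q_f^\pi)^2\le Q_{f^2}^\pi$. Apply Assumption 1 to the policy that plays any $\tilde\pi=\tilde\psi^2$ once and then follows $\pi$. This gives

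$$\|\tilde\psi\,Q_f^\pi\|\le\sqrt C\,\|f\|_{\rho_0}, \tag{7}$$

where $\|\cdot\|_{\rho_0}$ is the norm of $L^2(\rho_0)$.

The performance difference identity [21] reads

$$\eta(\pi')-\eta(\pi)=H\iint p'\,Q\,(\psi'^2-\psi^2)\,d\mu\,d\rho_0. \tag{8}$$

With reward $f$, it gives

$$\int(p'-p)f\,d\rho_0=H\big\langle p'(\psi'-\psi),(\psi'+\psi)Q_f^\pi\big\rangle\le2HC^{3/2}\delta\,\|f\|_{\rho_0}.$$

Taking $f=p'-p$ yields $\|p'-p\|_{\rho_0}\le2HC^{3/2}\delta$.

Next let $h(s)^2=\int(\psi'-\psi)^2d\mu$, so that $\|h\|_{\rho_0}=\delta$. Total variation is bounded by $h$, and hence $|\int(\pi'-\pi)Q\,d\mu|\le h(s)$. Unrolling the Bellman equations along $\pi'$ gives $|Q'-Q|\le HQ_h^{\pi'}$. By (7), $\|(Q'-Q)\psi\|\le H\sqrt C\delta$.

Now decompose

$$y^{\pi'}-y^\pi=2H\big[p'Q'(\psi'-\psi)+p'(Q'-Q)\psi+(p'-p)Q\psi\big].$$

Its norm is at most $2H(C+HC^{3/2}+2HC^{3/2})\delta\le L\delta$.

Finally, by (8), the remainder in the third claim equals

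$$H\iint pQ(\psi'-\psi)^2\,d\mu\,d\rho_0+H\int(p'-p)\int Q(\pi'-\pi)\,d\mu\,d\rho_0.$$

Its absolute value is at most $HC\delta^2+2H^2C^{3/2}\delta^2\le L\delta^2$. ∎

### 4.2 Reusing One Batch

A randomized procedure is $(\alpha,\delta)$-private if replacing one block changes the probability of any output event from $q$ to at most $e^\alpha q+\delta$. We use two standard facts [22, Theorems 3.10 and 3.20].

- If one block changes each score by at most $1$, then sampling with probability proportional to $\exp(\pm\alpha\cdot\text{score}/2)$ is $(\alpha,0)$-private.
- For every $\delta>0$, an adaptive composition of $n$ such steps is $\big(\alpha\sqrt{2n\ln(1/\delta)}+n\alpha(e^\alpha-1),\ \delta\big)$-private.

**Lemma 2.** *Suppose a batch drawn under $\pi$ receives at most $k$ queries, which depend on the batch only through its earlier answers. With probability at least $1-\beta'$, every answer $g$ to a query $V$ satisfies $\|g-P_Vy^\pi\|\le\lambda$.*

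*Proof.* Write $y=y^\pi$. For a unit vector $u$, define its set of bad blocks by

$$B(u)=\{i:|\bar X_i(u)-\langle y,u\rangle|>\lambda/8\}.$$

For fixed $u$, (3) and Chebyshev's inequality show that blocks are bad independently, each with probability at most $1/100$.

*Adaptively chosen directions have few bad blocks.* Following the monitor argument of [15], append a hypothetical last step. From the union of all queried nets $\mathcal E_V$, it draws $U$ with probability proportional to $\exp(\alpha|B(U)|/2)$. By composition and the choice of $\alpha$, the procedure that outputs $U$ is $(1,e^{-6r})$-private.

Fix a set $I$ of $r$ blocks. Run the procedure with these blocks replaced by independent copies. Its output is then independent of the original blocks in $I$. Applying the privacy inequality $r$ times gives

$$\mathbb P\big(I\subset B(U)\big)\le e^r\big(100^{-r}+re^{-6r}\big)\le2(e/100)^r.$$

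Since $r\le m/16$, a set of at least $m/8$ blocks contains at least a $16^{-r}$ fraction of all $r$-subsets. Averaging over $I$ gives

$$\mathbb P\big(|B(U)|\ge m/8\big)\le2(16e/100)^r\le2^{1-r}.$$

If some queried direction has more than $m/4$ bad blocks, the last step returns $|B(U)|<m/8$ with probability at most $k5^{d+1}e^{-\alpha m/16}\le1/2$. Hence, except with probability $4\cdot2^{-r}$, every queried direction has at most $m/4$ bad blocks.

*The answers are accurate.* Consider a query for which all $u\in\mathcal E_V$ satisfy $|B(u)|\le m/4$. The point of $\mathcal G_V$ nearest to $P_Vy$ has score at most $m/4$. The answer therefore has $c(g)>m/2$ with conditional probability at most $|\mathcal G_V|e^{-\alpha m/8}\le2^{-r}/k$.

Suppose $c(g)\le m/2$. For each $u\in\mathcal E_V$, some block mean is within $\lambda/4$ of $\langle g,u\rangle$ and within $\lambda/8$ of $\langle y,u\rangle$. Thus $|\langle g-y,u\rangle|\le3\lambda/8$ on a $1/2$-net, which implies $\|g-P_Vy\|\le3\lambda/4$. The total failure probability is at most $5\cdot2^{-r}\le\beta'$. ∎

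### 4.3 Proof of Theorem 1

*Number of trajectories.* Level $j$ draws at most $1+\Lambda/2^j$ batches, so there are at most $\ell+1+2\Lambda$ batches in all. By (4), a batch at level $j$ has size $\widetilde O(d\,2^j\sigma^2/\tau^2)$. Since $2^\ell\le2\sigma/\tau\le\Lambda$, the total is

$$\widetilde O\big(d\sigma^2\Lambda/\tau^2\big)=\widetilde O\big(d\sigma^2L/\tau^4\big)=\widetilde O\big(d\,C^{5/2}H^6\epsilon^{-4}\big).$$

Condition on the history at the moment a batch is drawn. The rest of the algorithm depends on that batch only through its answers, so Lemma 2 applies. With probability at least $1-\beta$, all answers are accurate to $\lambda$. We work on this event.

*No batch exceeds its capacity.* Call the lifetime of a level-$j$ batch a $j$-epoch. Let $y_j$ be the vector (1) for the policy that generated this batch. Put $y_{\ell+1}=0$ and $f_j=y_j-y_{j+1}$. Epochs are nested, so $f_j$ is constant during a $j$-epoch.

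For $j<\ell$, batches $j$ and $j+1$ were drawn at counter values less than $2^{j+1}$ apart. Their policies are therefore within distance $2^{j+2}\tau/L$. Lemma 1 gives $\|f_j\|\le2^{j+2}\tau$. This also holds for $j=\ell$, because $\|f_\ell\|\le\sigma\le2^\ell\tau$.

The residual $e_j$ is within $2\lambda$ of $P_V(f_j-z_j)$. A correction thus replaces a component of $f_j-z_j$ in $V$ of norm greater than $3\lambda$ by one of norm at most $2\lambda$. It leaves the orthogonal component unchanged, so $\|f_j-z_j\|^2$ falls by at least $5\lambda^2$. The number of level-$j$ corrections in a $j$-epoch is at most

$$\frac{16\cdot4^j\tau^2}{5\lambda^2}\le116(\ell+1)^24^j.$$

Levels are tested from the top down. An iteration that queries batch $j$ therefore ends in a correction at some level $i\le j$, a move, or a stop. A $j$-epoch contains at most $2^{j-i}$ epochs of level $i$. Each move increases $o$ by at least $1$, so a $j$-epoch has at most $2^j$ moves and stops. The number of queries to batch $j$ is at most

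$$2^j+\sum_{i\le j}2^{j-i}\cdot116(\ell+1)^24^i<k_j.$$

*Moves make progress.* Batch $0$ is renewed at every move, so $y_0=y^{\pi_\theta}$. If all tests pass, then $\sum_je_j=g_0-P_Vz$ gives

$$\|P_V(y^{\pi_\theta}-z)\|\le5(\ell+1)\lambda+\lambda\le\tau. \tag{9}$$

Comparing $\theta^+$ with $\theta$ in (6) gives $\langle z,\Delta\rangle\ge2L\|\Delta\|^2$. Since $\Delta\in V$, Lemma 1 and (9) yield

$$\eta(\theta^+)-\eta(\theta)\ge L\|\Delta\|^2-\tau\|\Delta\|. \tag{10}$$

For a move, the right side is at least $\tau\|\Delta\|$. Returns lie in $[0,1]$, so the moves have total length at most $1/\tau$, and $o\le\Lambda$. The algorithm never aborts. Every iteration queries one of finitely many batches of finite capacity, so the algorithm stops in Step 3.

*The output is stationary.* Let $u\in\mathcal U(\theta^+)$. Optimality in (6) gives $\langle z,u\rangle\le4L\langle\Delta,u\rangle$. Combining this with Lemma 1, (9) and $\|\Delta\|<2\tau/L$,

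$$\langle y^{\pi_{\theta^+}},u\rangle\le\big(L\|\Delta\|+\tau+4L\|\Delta\|\big)\|u\|\le11\tau\|u\|.$$

Since $|u|_{\theta^+}\ge2\|u\|/\sqrt H$, we obtain $N(\theta^+)\le\epsilon$. By (10), every move increases the return, and the final step loses at most $\tau^2/(4L)\le\epsilon^2$. ∎

### 4.4 Proof of Theorem 2

**Tree classes.** Put $D=d-2$. By the Gilbert–Varshamov bound, there is a code $\mathcal X\subset\{\pm1\}^D$ with $|\mathcal X|\ge e^{D/8}$ and $x\cdot x'\le D/2$ for distinct codewords. A word is a finite sequence of codewords.

In both lower bounds, $\Theta$ is a finite rooted tree. Each edge is a copy of $[0,1]$ directed away from the root. The set $\mathcal U(\theta)$ consists of the one-sided velocities along the edges that meet $\theta$. The environment is determined by a hidden word $x^*$, which names a path from the root to a leaf. We will arrange that

$$\frac{\text{derivative of }\eta\text{ along an edge}}{\text{Fisher length of the velocity}}\quad\text{is}\quad
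\begin{cases}>\epsilon&\text{on the hidden path},\\<-\epsilon&\text{on every other edge}.\end{cases} \tag{11}$$

Then the hidden leaf is the only point with $N\le\epsilon$. From any other point of the path one can move forward, and from any point off the path one can move toward the root. We draw $x^*$ uniformly and bound the average probability of finding it.

**Construction.** Let $T=\lfloor(200\epsilon)^{-2}\rfloor$, and let the state be uniform on $\{1,\dots,T\}$. The vertices of the tree are the words of length at most $T$.

The actions *win*, *lose* and *idle* pay $1$, $0$ and $1/2$. The other actions are triples $(v,i,\pm)$, with $v$ a word of length less than $T$ and $i\le D$. In state $j$, such an action pays $(1\pm x^*_{j,i})/2$ if $v=(x_1^*,\dots,x_{j-1}^*)$. Otherwise it pays $1/2$.

Consider position $t$ on the edge from $(x_1,\dots,x_{k-1})$ to $(x_1,\dots,x_k)$. Set

$$t_j=\begin{cases}1&j<k,\\t&j=k,\\0&j>k,\end{cases}\qquad
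q_j=\begin{cases}1&j\le k,\\ \sin^2(\pi t^2/2)&j=k+1,\\0&j>k+1.\end{cases}$$

In state $j$, the policy uses the following probabilities.

| Action | Probability |
|---|---|
| *win* | $\frac14(1-\frac38t_j)$ |
| *lose* | $\frac14(1+\frac38t_j)$ |
| *idle* | $\frac12(1-q_j)$ |
| $((x_1,\dots,x_{j-1}),i,\pm)$ | $\frac{q_j}{4D}(1\pm\frac12t_jx_{j,i})$ |

Undefined letters occur only with zero coefficients, and the definitions agree at the vertices. At $t=0$, the velocity vanishes outside state $k$ and is an affine function of $x_k$. Including the parent edge, the directions at a vertex span at most $D+2=d$ dimensions. Thus Assumption 2 holds.

The derivative of the return along this edge is

$$\frac1T\Big(\mathbf 1\{x_{<k}=x^*_{<k}\}\frac{x_k\cdot x_k^*}{8D}-\frac3{32}\Big).$$

It equals $1/(32T)$ on the hidden path and is at most $-1/(32T)$ elsewhere. State $k$ contributes at most $1/T$ to the squared Fisher length, and state $k+1$ contributes at most $2\pi^2/T$. The Fisher length is therefore at most $5/\sqrt T$. The ratio in (11) has magnitude at least $1/(160\sqrt T)>\epsilon$.

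**Counting trajectories.** Suppose the algorithm uses $n$ trajectories. A *hit at depth $k$* is a trajectory in state $k$ whose action has the correct word $x^*_{<k}$. Count a correct output as a hit at depth $T+1$. Put $M=\lfloor D/16\rfloor$. Let $E_k$ be the event that a hit at depth greater than $k$ occurs before $M$ hits at depth $k$ have occurred.

Fix the algorithm's randomness, the state sequence and $x^*_{<k}$. Until the first deeper hit, all observations are determined by the bits received at depth-$k$ hits. While fewer than $M$ bits have been received, the action or output at each of the $n+1$ times takes at most $2^M$ values. A deeper hit must name $x_k^*$. Hence

$$\mathbb P(E_k)\le(n+1)2^M/|\mathcal X|\le(n+1)e^{-D/16}.$$

For $n\le MT^2/2$ and $c_0$ large enough, these $T$ probabilities sum to at most $1/4$.

Suppose the output is correct and no $E_k$ occurs. Then the state sequence contains, as a subsequence, $M$ copies of $1$, then $M$ copies of $2$, and so on up to $T$. The waiting time for this subsequence is a sum of $MT$ independent geometric variables. Its mean is $MT^2$ and its variance is at most $MT^3$. By Chebyshev's inequality, it is at most $MT^2/2$ with probability at most $4/(MT)\le1/4$.

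The success probability is therefore at most $1/2$ whenever $n\le MT^2/2$, and $MT^2=\Omega(d\epsilon^{-4})$. ∎

### 4.5 Proof of Theorem 3

**Construction.** Let $T=\lfloor1/(300\epsilon)\rfloor$. Take the tree of words of length at most $T^3$, and call its edges *branching edges*. Divide the letter positions into consecutive stages $I_1,\dots,I_T$ of size $T^2$, and put $I_{T+1}=\emptyset$. After each word of length $jT^2$ with $j\ge1$, insert one unbranched *renewal edge* before its children.

For a point of the tree, let $x_1,x_2,\dots$ be the letters on its path from the root. Let $t_i\in[0,1]$ be its progress along the $i$th branching edge, and $r_j$ its progress along the $j$th renewal edge. Edges not yet reached have progress $0$. Put

$$v_i=x_{<i},\qquad w_j=x_{\le jT^2},\qquad r_0=1,\qquad r_{T+1}=0.$$

Define $v_i^*$ and $w_j^*$ in the same way from $x^*$.

State $0$ has probability $1/2$, and each state $j=1,\dots,T$ has probability $1/(2T)$. The actions are *win*, *lose* and the pairs $(j,\chi)$. Here $j\in\{1,\dots,T+1\}$ is a slot, and $\chi$ assigns a vector $\chi_v\in\{\pm1\}^D$ to every word $v$ of the tree. Set

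$$\omega=\frac1{T\sqrt D},\qquad \kappa=\sin\omega\,(\cos\omega)^{DT^2-1}\in[\omega/4,\omega],\qquad \delta=\frac1{100DT^3},\qquad \zeta=\frac38\delta\kappa D.$$

The actions *win* and *lose* pay $1$ and $0$. All other rewards are Bernoulli. In state $0$, the action $(j,\chi)$ has mean

$$\frac12+\frac14\sin\Big(\omega\sum_{i\in I_j}x_i^*\cdot\chi_{v_i^*}\Big). \tag{12}$$

In state $j\ge1$, every pair has mean $(1+\chi_{w_j^*,1})/2$.

In each state, the policy selects a pair with probability $1/2$. Densities of $\chi$ are relative to the uniform distribution.

- In state $0$, *win* and *lose* have probabilities $\frac14(1\mp\zeta\sum_it_i)$. A selected pair has slot $j$ with probability $\sin^2(\pi r_{j-1}/2)\cos^2(\pi r_j/2)$. Given this slot, $\chi$ has density $1+\delta\sum_{i\in I_j}t_i\,x_i\cdot\chi_{v_i}$.
- In state $j\ge1$, *win* and *lose* have probabilities $\frac14(1\mp r_j/4)$. A selected pair has slot $1$, and $\chi$ has density $1+r_j\chi_{w_j,1}/2$.

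All densities of $\chi$ lie in $[1/2,3/2]$. The velocities of the branching edges leaving a vertex are affine in the new letter, so Assumption 2 again holds.

**Verifying (11).** Under uniform $\chi$ and for $i\in I_j$, the expected product of $x_i\cdot\chi_{v_i}$ with the sine in (12) is $\kappa\mathbf 1\{v_i=v_i^*\}\,x_i\cdot x_i^*$. The derivative of $\eta$ on the $i$th branching edge is therefore

$$\frac{\delta\kappa D}{16}\Big(\mathbf 1\{v_i=v_i^*\}\frac{x_i\cdot x_i^*}D-\frac34\Big).$$

It has the required sign and magnitude at least $\delta\kappa D/64$. The squared Fisher length is at most $(\zeta^2+\delta^2D)/2\le\delta^2D$. The ratio has magnitude at least $1/(256T)>\epsilon$.

On the $j$th renewal edge, state $j$ contributes $1/(32T)$ to the derivative if $w_j=w_j^*$, and $-1/(32T)$ otherwise. The change of slot in state $0$ contributes at most $\pi\delta DT^2/32<1/(1000T)$ in absolute value. The squared Fisher length is at most $\pi^2/4+1\le4$. The ratio has the required sign and magnitude at least $1/(80T)>\epsilon$.

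**What one trajectory reveals.** The word of a query $\theta$ lists the letters of all branching edges that it has entered. We give the algorithm the state and the reward. We also give it the action if it is *win* or *lose*, and otherwise the slot and $\chi_v$ for every prefix $v$ of the word, including the word itself. These determine everything that an on-policy first-order algorithm observes.

Say that the query has *level $k$* if its longest common prefix with $x^*$ has length $k-1$. The vectors $\chi_v$ that are not revealed are uniform and independent of the revealed ones. So in a state $j\ge1$, the reward is determined by the revealed vectors if $jT^2<k$, and is a fair coin otherwise. In state $0$ and slot $j$, its conditional mean is

$$\frac12+\frac14(\cos\omega)^{D\,\#\{i\in I_j:\,i>k\}}\sin\Big(\omega\sum_{i\in I_j,\,i\le k}x_i^*\cdot\chi_{v_i^*}\Big). \tag{13}$$

Thus the law of a level-$k$ observation involves no letter after $x_k^*$, and it involves $x_k^*$ only through one term of (13).

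**Counting trajectories.** Suppose the algorithm uses $n$ trajectories, and put $M=\lfloor DT^2/16\rfloor$. Let $E_k$ be the event that a query of level greater than $k$, or a correct output, occurs before $M$ queries of level $k$ have been answered.

Fix $k$ and $x^*_{<k}$. For $x\in\mathcal X$, define an auxiliary experiment $\mathbb P_x$. It answers queries of level below $k$ as usual. It answers every query beginning with $x^*_{<k}$ by the level-$k$ law with $x_k^*=x$, and halts after $M$ such answers. It agrees with the real experiment with $x_k^*=x$ until a query or the output begins with $(x^*_{<k},x)$. Let $A_x$ be the event that this happens before the experiment halts. Then $\mathbb P(E_k\mid x^*_{<k},\,x_k^*=x)\le\mathbb P_x(A_x)$.

Let $\mathbb P_0$ be the same experiment with the $k$th term of (13) deleted. The conditional means in (13) lie in $[1/4,3/4]$, and deleting the term changes them by at most $\frac\omega4|x\cdot\chi_{v_k^*}|$. Each of the at most $M$ affected answers therefore has conditional chi-square divergence at most

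$$\frac{16}3\cdot\frac{\omega^2}{16}\cdot\frac32D\le\frac1{T^2}.$$

Hence $\mathbb E_0(d\mathbb P_x/d\mathbb P_0)^2\le e^{M/T^2}\le e^{D/16}$. A run names at most $n+1$ letters at position $k$, so $\sum_x\mathbb P_0(A_x)\le n+1$. By Cauchy–Schwarz,

$$\mathbb P(E_k\mid x^*_{<k})\le\frac1{|\mathcal X|}\sum_x\mathbb P_x(A_x)\le\sqrt{\frac{e^{D/16}(n+1)}{|\mathcal X|}}\le\sqrt{n+1}\,e^{-D/32}.$$

If $n<MT^3$, some level $k\le T^3$ receives fewer than $M$ queries, so a correct output implies some $E_k$. For $c_0$ large enough, the sum of the $T^3$ bounds is at most $1/2$. Since $MT^3=\Omega(d\epsilon^{-5})$, the theorem follows. ∎

## 5 Conclusion

With bounded rewards and a known initial distribution that dominates all occupancies, $\widetilde O(d\epsilon^{-4})$ trajectories suffice to make the natural gradient small on any compact policy class of tangent dimension $d$, for fixed $\gamma$ and $C$. For $d\gtrsim\log(1/\epsilon)$, tree-shaped classes show that this rate is optimal up to logarithms and that on-policy first-order methods need $\Omega(d\epsilon^{-5})$. The algorithm works by testing new candidates on historical batches, with randomized answers that control the dependence this creates.

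Several questions remain. We have not optimized the powers of $C$ and $1/(1-\gamma)$, and we have not extended the lower bounds to convex parameter sets. It would also be valuable to obtain polynomial running time for structured classes, and to determine what is possible when $\rho_0$ is available only through samples.
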